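# The three-interval theorem of Bellman, Fleming and Widder, by direct comparison.

Claude

*Autonomous unpublished manuscript*

**Summary.** - *Bellman, Fleming and Widder maximized $\int_0^T F(x,y)\,dt$ under the conditions $\dot x=G(x,y)$, $x(0)=c>0$, $0\le y\le x$. Under their growth, sign and concavity assumptions, every solution is continuous and has successively $y=x$, $0<y<x$, $y=0$, where some stages may be absent. We prove this, under the same assumptions, by one comparison of two integrals. The comparison also gives existence and a formula for $y$ in terms of $x$ and $x(T)$.*

## § 1. Introduction.

Let $c>0$ and $T>0$. We are concerned with the maximum of

$$(1.1)\qquad J[x,y]=\int_0^T F(x,y)\,dt$$

over the functions satisfying

$$(1.2)\qquad \dot x=G(x,y),\qquad x(0)=c,\qquad 0\le y\le x .$$

The main theorem of BELLMAN, FLEMING and WIDDER [1, Thm. (7.3)] states that, under the assumptions (2.1) below, every solution is continuous and satisfies

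$$(1.3)\qquad
\begin{aligned}
y(t)&=x(t), & 0&\le t\le t_1,\\
0<y(t)&<x(t), & t_1&<t<t_2,\\
y(t)&=0, & t_2&\le t\le T,
\end{aligned}$$

where intervals may be degenerate or absent.

The proof in [1] derives a first-variation condition, then proves continuity and differentiability of the solution, and finally differentiates a switching function. Today one would start from the maximum principle for mixed constraints (see BERKOVITZ [2]) and study the adjoint equation. This moves much of the work into the proof of that principle.

The proof below uses no variations, adjoint equation or regularity theory. Given any path, we put $C=F(x(T),0)$ and form a second path which, at each value of $x$, makes the loss $C-F$ per unit of growth as small as possible. The second path is at least as good as the first. The whole argument is Lemma (3.1) and the first part of the proof of Theorem (4.1). Sections 5 and 6 are supplements.

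The device of measuring the loss from a constant level, taking $x$ as independent variable and minimizing a quotient pointwise is due to RAMSEY [6]. His horizon is infinite and his level is given in advance. Integrating a pointwise inequality along competing paths is the method of CARATHÉODORY [3]. The equation $E=C$ below is the classical first integral of DU BOIS-REYMOND. MARCELLI [5] showed that a form of it characterizes optimality for monotone paths with both ends prescribed.

The step added here is to take the level from the end point of the path to be improved. With this choice the two paths need not end at the same point, so no multiplier has to be found for the time constraint. We know of no earlier use of this step.

## § 2. Assumptions and Notation.

We take $F$ and $G$ of class $C^{(2)}$ for $x>0$, $0\le y\le x$, and assume in this region the hypotheses of [1, Thm. (7.3)]:

$$(2.1)\qquad
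\begin{aligned}
&a.\quad 0\le G\le qx+r,\quad q,\ r \text{ constants};\\
&b.\quad F_x\ge0,\quad F_y\le0;\\
&c.\quad G_x\ge0,\quad G_y>0;\\
&d.\quad G_yF_{yy}-F_yG_{yy}<0;\\
&e.\quad F_{xy}\le0,\quad G_{xy}\le0.
\end{aligned}$$

A pair $x(t),y(t)$ is *admissible* if $x$ is absolutely continuous, $y$ is measurable, and (1.2) holds almost everywhere. Functions $y$ which agree almost everywhere are identified. A *solution* is an admissible pair maximizing $J$. By (2.1a), every admissible $x(t)$ is non-decreasing and lies in a fixed interval $[c,M]$.

Put

$$R=-F_y/G_y,\qquad E=F+RG .$$

By (2.1), $R\ge0$, $R_y>0$ and $R_x\ge0$, and both $R$ and $G$ are positive for $y>0$. Since $F_y+RG_y=0$,

$$E_y=R_yG,\qquad E_x=F_x+R_xG+RG_x\ge0 .$$

Consequently:

$$(2.2)\qquad
\begin{aligned}
&a.\quad F(x,0)\text{ is non-decreasing, and }F(x,y)<F(x,0)\text{ for }y>0;\\
&b.\quad E(x,y)\text{ is strictly increasing in }y;\\
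&c.\quad E(x,0)\text{ and }E(x,x)\text{ are non-decreasing.}
\end{aligned}$$

For real $C$, let $\eta(x,C)$ be the point $y\in[0,x]$ at which $E(x,y)$ is nearest to $C$. It is unique by (2.2b). As the unique minimizer of a continuous function over the compact range $0\le y/x\le 1$, it is continuous in $(x,C)$. Moreover,

$$(2.3)\qquad \eta(x,C)=x\iff E(x,x)\le C,\qquad\quad \eta(x,C)=0\iff E(x,0)\ge C .$$

An admissible pair with $y=\eta(x,C)$ is said to be *of level $C$*. Such a pair exists for every $C$. Indeed, $\dot x=G(x,\eta(x,C))$ has a continuous right side of at most linear growth, so by PEANO's theorem [4, Ch. II] it has a solution on $[0,T]$ with $x(0)=c$. Uniqueness is not needed.

We shall also use the rule of substitution [7, § 7.26]: if $x(t)$ is absolutely continuous and non-decreasing, and $m\ge0$ is a Borel function, then $\int_0^T m(x)\dot x\,dt=\int_{x(0)}^{x(T)}m(\xi)\,d\xi$.

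## § 3. The Comparison.

(3.1) LEMMA. - *Assume (2.1). Let $x,y$ be admissible, put $b=x(T)$ and $C=F(b,0)$, and let $\bar x,\bar y$ be a pair of level $C$. Then $J[x,y]\le J[\bar x,\bar y]$. If equality holds, then $x,y$ is itself of level $C$.*

PROOF: Write $\eta=\eta(\xi,C)$. We define a Borel function $m(\xi)\ge0$, vanishing for $\xi\ge b$, such that

$$(3.2)\qquad C-F(\xi,\eta)\le m(\xi)\,G(\xi,\eta)\qquad\text{for all }\xi\ge c,$$

$$(3.3)\qquad C-F(\xi,z)\ge m(\xi)\,G(\xi,z)\qquad\text{for }c\le\xi\le b,\quad 0\le z\le\xi,$$

with equality in (3.3) only when $z=\eta$.

Suppose first that $F(\xi,0)<C$. The quotient

$$Q(z)=\frac{C-F(\xi,z)}{G(\xi,z)}$$

is continuous on $[0,\xi]$ with values in $(0,+\infty]$, and is finite for $z>0$. There,

$$Q'(z)=\frac{G_y}{G^2}\,(E-C).$$

By (2.2b), $Q$ is strictly decreasing to the left of $\eta$ and strictly increasing to the right. Thus $\eta$ is its only minimum point, and $m(\xi)=Q(\eta)$ is finite and has the required properties. (If $G(\xi,0)=0$, then (3.3) at $z=0$ is the strict inequality $C-F(\xi,0)>0$.)

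Suppose next that $F(\xi,0)\ge C$, as is the case for all $\xi\ge b$. Then $E(\xi,0)\ge F(\xi,0)\ge C$, so $\eta=0$, and (3.2) holds with $m(\xi)=0$. If also $\xi\le b$, then $F(\xi,0)=C$, and (3.3) with its case of equality is (2.2a).

The function $m$ is continuous on the interval where $F(\xi,0)<C$ and zero elsewhere, so it is a Borel function. Now integrate (3.2) along $\bar x$ and (3.3) along $x$:

$$(3.4)\qquad CT-J[\bar x,\bar y]\ \le\ \int_c^{\bar x(T)}m\,d\xi\ \le\ \int_c^{b}m\,d\xi\ \le\ CT-J[x,y].$$

The middle inequality holds whether $\bar x$ stops short of $b$ or passes it, because $m\ge0$ before $b$ and $m=0$ after $b$. If the two ends of (3.4) are equal, then (3.3) is an equality at $(x(t),y(t))$ for almost all $t$, and so $y=\eta(x,C)$. This proves (3.1).

## § 4. Form and Existence of Solutions.

(4.1) THEOREM. - *Assume (2.1). Then every solution $x^*,y^*$ satisfies*

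$$(4.2)\qquad y^*(t)=\eta(x^*(t),C),\qquad C=F(x^*(T),0).$$

*It is continuous and has the form (1.3). At least one solution exists.*

PROOF: A solution cannot be improved, so equality holds in (3.1). This is (4.2), and it shows that $y^*$ is continuous. By (2.3), $y^*(t)=x^*(t)$ exactly when $E(x^*(t),x^*(t))\le C$, and $y^*(t)=0$ exactly when $E(x^*(t),0)\ge C$. Both left sides are continuous and, by (2.2c), non-decreasing in $t$. Hence the first set is empty or an interval $[0,t_1]$. The second contains $T$ and is an interval $[t_2,T]$. The two are disjoint since $x^*>0$, and $0<y^*<x^*$ at all other times. This is (1.3). When the first set is empty we put $t_1=0$.

For existence, (3.1) supplies a maximizing sequence $x_n,y_n$ of pairs with levels $C_n\in[F(c,0),F(M,0)]$. The $\dot x_n$ are uniformly bounded. By ASCOLI's theorem we may suppose that $C_n\to C'$ and $x_n\to x$ uniformly. Then $y_n=\eta(x_n,C_n)$ tends uniformly to $y=\eta(x,C')$. Passing to the limit in (1.1) and in the integrated form of (1.2), we see that $x,y$ is a solution.

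REMARK: It is noted in [1] that (2.1b), (2.1e) and $G_x\ge0$ are needed only on the lines $y=0$ and $y=x$. The same is true here. Indeed, $R(x,0)\ge0$ and $R_y>0$ still give $R>0$ for $y>0$, and (2.2c) uses $E_x\ge0$ only on those two lines.

## § 5. The End Intervals.

We now examine when the first and last intervals of (1.3) have positive length. The results correspond to [1, Thms. (7.5), (8.1)], except that the assertion made there about $t_1$ needs a further hypothesis (see Example 2).

(5.1) COROLLARY. - *Assume (2.1), and let $S=\sup_{x\ge c}F(x,0)\le+\infty$.*

*(a) If $E(c,c)\ge S$, every solution has $t_1=0$, whatever $T$ is. If $E(c,c)<S$, every solution has $t_1>0$ once $T$ is large enough.*

*(b) If $F_y<0$ for $0\le y\le x$, every solution has $t_2<T$.*

PROOF: (a) The function $E(x,x)$ is strictly increasing, and $x^*$ is strictly increasing while $y^*=x^*$. So, by (2.3), $t_1>0$ if and only if $E(c,c)<C$. Since $C\le S$, the first statement follows.

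For the second, fix $\xi\ge c$ with $F(\xi,0)>E(c,c)$. Take $y=x$ until $x$ reaches $\xi$, which requires a finite time, and $y=0$ afterwards. For large $T$ this gives $J\ge TF(\xi,0)-K$, with $K$ independent of $T$. By (2.2a), $J[x^*,y^*]\le CT$. Hence $C\ge F(\xi,0)-K/T>E(c,c)$ for large $T$.

(b) Let $F_y\le-\kappa<0$ for $c\le x\le M$. Replace $y^*$ by $0$ on $[T-\delta,T]$, and put $Y=\int_{T-\delta}^Ty^*dt$. By GRONWALL's inequality the path changes on this interval by at most a constant times $Y$. Thus $J$ increases by at least $(\kappa-K\delta)Y$, with $K$ independent of $\delta$. For small $\delta$ this forces $Y=0$.

The case of infinite $G_y$ at $y=0$ needs no approximation by regular problems.

(5.2) THEOREM. - *Let $F$ be of class $C^{(2)}$ and $G$ continuous for $x>0$, $0\le y\le x$. For $y>0$, let $G$ be of class $C^{(2)}$ and let (2.1) hold. Suppose $G_y\to+\infty$ as $y\to0$, locally uniformly in $x$, and put $R(x,0)=0$. Then the conclusions of (4.1) and (5.1a) hold. If also $F_x>0$, every solution has $t_2=T$.*

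PROOF: The function $E$ is continuous, $E(x,0)=F(x,0)$, and (2.2) holds as before. The proofs of (3.1), (4.1) and (5.1a) use no derivative of $G$ at $y=0$, so they apply unchanged.

Let $F_x>0$ and $b=x^*(T)$. By (2.3), $y^*=0$ only where $x^*=b$. Suppose $\delta=T-t_2>0$. Replace $y^*$ by a small constant $\varepsilon>0$ on $[t_2,T]$. The new path satisfies $x(t)\ge b+(t-t_2)G(b,\varepsilon)$. With $\alpha=\min F_x>0$ and $\beta=\max|F_y|$ over $c\le x\le M$, $0\le y\le x$, the gain in $J$ is at least

$$\tfrac12\alpha\delta^2G(b,\varepsilon)-\beta\delta\varepsilon .$$

This is positive for small $\varepsilon$, since $G(b,\varepsilon)/\varepsilon\to+\infty$. The contradiction proves $t_2=T$.

## § 6. Examples.

In both examples $b$ denotes $x^*(T)$.

EXAMPLE 1: $F=x-y$, $G=\sqrt x+\sqrt y$, which is Example 3 of [1]. Theorem (5.2) applies, with $E=(\sqrt x+\sqrt y)^2$ and $C=b$. Thus (4.2) reads

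$$y^*=\min\{x^*,(\sqrt b-\sqrt{x^*})^2\}.$$

In particular $\dot x^*=\sqrt b$ on the middle interval, as was found in [1] from the Euler equation.

EXAMPLE 2: $F=-e^{-x}-y-y^2$, $G=y$, $c=1$. The conditions (2.1) hold, with $F_x>0$ and $F_y<0$. Here $E=y^2-e^{-x}$ and $C=-e^{-b}$, so

$$y^*=\sqrt{e^{-x^*}-e^{-b}}<1\le x^* .$$

Hence $t_1=0$ for every $T$, although [1, Thm. (7.5)] asserts $t_1>0$ for large $T$. The choice $F=-e^{-x}-y$, $G=\sqrt y$, $c=1$ gives $y^*=e^{-x^*}-e^{-b}<1$, and so contradicts the last assertion of [1, Thm. (8.1)] in the same way. The cause is that the lower bound for $F_x$ used in the proof there depends on $T$. Corollary (5.1a) gives the exact condition, and the main theorem of [1] is unaffected.
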